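# Pattern Size versus Sample Complexity in Learning Supervisors for Stochastic Discrete Event Systems with Competing Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning a supervisor for an unknown stochastic discrete event system (SDES) with $m$ controllable events and a linear temporal logic specification. Oura, Ushio, and Sakakibara avoid a search over $2^m$ control patterns by enabling at most one controllable event per trial, and they match the best directed controller. We ask how far this idea extends when the benchmark is the best supervisor and a trial may enable $k$ controllable events. We assume that the event that occurs is the one whose random clock expires first.

First, we construct three-state SDESs with independent clocks on which every learner loses at least $1/\mathrm e-o(1)$ of satisfaction probability in the worst case. This holds for any number of trials if $k=o(\sqrt m)$, and for $\exp(o(m/k))$ trials if $k=o(m)$. The constant is sharp for these systems.

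Next, we give nearly matching learners. They require that trials can start at any state, that known absorbing states are reached in bounded expected time, and that $k$ exceeds $\sqrt m$ by a polylogarithmic factor. For independent clocks, $\exp(\tilde O(m/k))$ trials suffice, which is quasi-polynomial for $k=m$. For arbitrarily correlated clocks, $\exp(\tilde O(m/k+m^{1/3}))$ trials suffice.

## I. Introduction

In the supervisory control of Ramadge and Wonham [2], a supervisor chooses a control pattern, that is, a set of events that may occur, and the plant decides which of them does occur. In a stochastic discrete event system (SDES), this decision is random. In [3], [4], the probabilities of the permitted events are proportional to fixed weights. Equivalently, the events have independent exponential clocks and the earliest one occurs. Timeouts and wear-out failures are not exponential, and timed models therefore allow general clock distributions [5].

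Oura, Ushio, and Sakakibara [1] studied unknown SDESs under linear temporal logic (LTL) specifications, and allowed the event probabilities to depend on the pattern in any way. They reduced the specification to a safety condition by bounded synthesis. Their learning algorithms try only *directed* patterns [6], which contain at most one controllable event. The number of patterns explored is then linear in the number $m$ of controllable events [1, Remark 4]. Inside the winning region, directed patterns determine a maximally permissive supervisor. Outside it, the supervisor of [1] attains the best satisfaction probability *among directed controllers* [1, Theorem 4].

A general supervisor can do better, because many enabled events together may preempt a failure that none of them preempts alone. One may hope to infer such a supervisor from directed trials, or from trials with a few more events. This requires some relation between the probabilities under different patterns. We assume that they all arise from one race of clocks.

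The same model is called a random utility model in the theory of discrete choice [7]. Chierichetti *et al.* [8] showed that, over all such models on $m$ items, choice probabilities on sets of size $\Theta(\sqrt m)$ are necessary and sufficient to predict all choice probabilities within a constant error. The threshold has the same origin as that of approximate inclusion–exclusion [9]. They obtained a learner with $\exp(\tilde O(\sqrt m))$ samples, which is the best earlier bound known to us. In [10], independent distributions are learned from the identities of winners, by an observer who can enter the race with a value of its choice. A supervisor has no such event.

In this paper, we study learners that enable at most $k$ controllable events in each trial and may output any supervisor. The proofs rest on three ideas.

1. We hide the time scale of one failure clock by moment matching, a standard device in estimation lower bounds [11]. Choosing a pattern then becomes the problem of pricing without a prior, whose minimax regret is $1/\mathrm e$ [12].
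2. For independent clocks, we measure the system around a short list of reference patterns. A rational function predicts every pattern similar to a reference, and a second rational function certifies the prediction.
3. For correlated clocks, we branch on frequent events, following the algorithm of Diakonikolas, Kane, and Ren for agnostically learning disjunctions [13]. Their algorithm uses general statistical queries. We show that the winners of races with few events are enough.

Our contributions are the following.

1. If $k=o(\sqrt m)$, or if the number $N$ of trials satisfies $\ln(2N)=o(m/k)$, the worst-case regret is at least $1/\mathrm e-o(1)$ (Theorem 1). The example has three states and independent clocks, only one of which is not exponential. On such systems, regret $1/\mathrm e$ is achievable with no information about the clocks.
2. For independent clocks, $\exp(\tilde O(m/k))$ trials suffice (Theorem 2).
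3. For arbitrary clocks, $\exp(\tilde O(m/k+m^{1/3}))$ trials suffice (Theorem 3). With unrestricted patterns, this lowers the exponent for learning random utility models from $\sqrt m$ to $m^{1/3}$.

Both upper bounds assume a free choice of the state in each trial, a bounded expected time to absorption, and $k\ge\sqrt m\cdot\mathrm{polylog}$. They bound the number of trials, and we make no claim about computation time.

Section II collects definitions and facts on polynomials. Section III states the learning problem, and Section IV proves the lower bound. Section V reduces learning to the estimation of a set function. Sections VI and VII treat independent and correlated clocks. Section VIII gives an example, and Section IX concludes.

## II. Preliminaries

*Notations:* We write $[m]=\{1,\dots,m\}$. The letter $e$ denotes an event, and $\mathrm e$ is Euler's number. The unit mass at $t$ is $\delta_t$. Constants in $O(\cdot)$ are absolute. The notation $\tilde O(\cdot)$ also hides powers of the logarithmic factor $\Lambda$ defined in Section III.

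### A. Stochastic Discrete Event Systems

We use the model of [1]. An SDES $D=(S,E,P_T,P_E,s^I,AP,L)$ has finite sets $S$ of states and $E$ of events, an initial state $s^I$, and a labeling $L:S\to2^{AP}$. The set $E$ is partitioned into controllable events $E_c=[m]$ and uncontrollable events $E_{uc}$. The events available at $s$ form a nonempty set $E(s)$.

A *control pattern* at $s$ is a nonempty set $\xi$ with $E(s)\cap E_{uc}\subseteq\xi\subseteq E(s)$. Under $\xi$, an event $e\in\xi$ occurs with probability $P_E(e|s,\xi)>0$. The next state is then $s'$ with probability $P_T(s'|s,e)$. For $1\le k\le m$, a pattern is *$k$-directed* if $|\xi\cap E_c|\le k$.

A *supervisor* $SV$ maps each sequence in $S(ES)^*$ to a control pattern at its last state. For an LTL formula $\varphi$, let $Pr^D_{SV}(\varphi)$ be the probability that the sequence of labels generated from $s^I$ satisfies $\varphi$. Let
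$$\mathrm{opt}(D)=\max_{SV}Pr^D_{SV}(\varphi).$$
The maximum exists, since $D$ is a finite Markov decision process whose actions are the patterns [14].

**Definition 1 (Competing clocks).** An SDES has *competing clocks* if, for each state $s$, there are almost surely distinct random variables $\tau_e\ge0$, $e\in E(s)$, such that
$$P_E(e|s,\xi)=\Pr\big(\tau_e=\min_{e'\in\xi}\tau_{e'}\big)$$
for all patterns $\xi$ at $s$ and all $e\in\xi$. It has *independent clocks* if these variables can be chosen independent.

The clocks are drawn afresh at every step, and their values are not observed.

### B. Polynomials

**Proposition 1 (Markov's inequality [15]).** A real polynomial $Q$ of degree at most $d$ satisfies $\max_I|Q'|\le(2d^2/\lambda)\max_I|Q|$ on every compact interval $I$ of length $\lambda>0$.

We also use the usual rescaling of a Chebyshev polynomial.

**Lemma 1.** Let $R\ge2$ and $\eta\in(0,1/2)$, and let $d\ge\sqrt R\ln(2/\eta)$ be an integer. There is a polynomial $Q_{R,d}(t)=\sum_{i=0}^dq_it^i$ with the following properties.

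1. $Q_{R,d}(0)=1$, and $|Q_{R,d}|\le\eta$ on $[1,R]$.
2. $|Q_{R,d}|\le1$ on $[0,R]$, and $|Q_{R,d}(t)|\le(8t/R)^d$ for $t>R$.
3. $\sum_i|q_i|a^i\le(7+8a/R)^d$ for every $a\ge0$.

*Proof:* Let $C_d$ be the Chebyshev polynomial of the first kind, and put
$$Q_{R,d}(t)=C_d\Big(\frac{R+1-2t}{R-1}\Big)\Big/C_d\Big(\frac{R+1}{R-1}\Big).$$
The denominator is at least $\frac12\big(\frac{\sqrt R+1}{\sqrt R-1}\big)^d\ge\frac12\exp(2d/\sqrt R)\ge1/\eta$. We have $|C_d|\le1$ on $[-1,1]$ and $|C_d(y)|\le(2|y|)^d$ elsewhere, and $C_d$ increases on $[1,\infty)$. This gives 1) and 2).

The weighted coefficient sum in 3) is subadditive and submultiplicative. For the argument of $C_d$, it is at most $c=3+4a/R$. The recurrence $C_{i+1}(y)=2yC_i(y)-C_{i-1}(y)$ then bounds it by $(2c+1)^d$ for the numerator. ∎

## III. Learning from Small Control Patterns

**Definition 2 (Learner).** A *$k$-directed learner with $N$ trials* is a randomized procedure that knows $\varphi$, the sets $E(s)$, and all components of $D$ except $P_E$ and $P_T$. In each trial, it adaptively chooses a state and a $k$-directed pattern at that state, and it observes the event and the next state. After at most $N$ trials, it outputs a supervisor $SV$, which may use any patterns. Its *regret* on $D$ is
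$$\mathrm{opt}(D)-\mathbb E\big[Pr^D_{SV}(\varphi)\big].$$

The automaton used in [1] is known to the learner, so a step of the product SDES is simulated by one trial. Hence the two-stage method of [1], stopped after $N$ steps, is a $1$-directed learner.

Even reachability objectives admit no uniform sample bound without a further assumption [16]. For our upper bounds, we use the following one.

**Definition 3 (Horizon).** An SDES has *horizon* $H\ge1$ if it has a set of absorbing states, called terminal, that is reached within an expected number of at most $H$ steps under every supervisor. The learner knows this set and $H$.

For a target regret $\varepsilon\in(0,1)$, we put $\Lambda=\ln(4|S||E|H/\varepsilon)$.

## IV. Lower Bound

### A. One-Step Systems

A *one-step SDES* has the initial state $s^I$ and two terminal states $s_{ok}$ and $s_{bad}$. Only $s_{bad}$ is labeled $bad$, and the specification is $\varphi=\mathbf G\neg bad$. From $s^I$, an event $e$ leads to $s_{ok}$ with a probability $\theta(e)$, called its *value*, and otherwise to $s_{bad}$. The horizon is $1$, and only the pattern at $s^I$ matters. For the natural two-state automaton of $\varphi$, the $K$-co-Büchi condition of [1] coincides with $\varphi$ for every $K$.

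We first record what can be done without trials. The argument combines threshold assortments [17] with the random price of [12].

**Proposition 2.** For one-step SDESs with competing clocks and known values, regret at most $1/\mathrm e$ is achievable with no trial.

*Proof:* Draw $\vartheta\in[1/\mathrm e,1]$ with density $1/\vartheta$. Enable the uncontrollable events and the controllable events of value at least $\vartheta$. If this set is empty, use any pattern.

Fix the clock values, and let $e^*$ be the winner under an optimal pattern. If $\theta(e^*)\ge\vartheta$, then $e^*$ belongs to our pattern and precedes all other uncontrollable events. So our winner has value at least $\vartheta$. Averaging over $\vartheta$ gives a value of at least $\theta(e^*)-1/\mathrm e$. ∎

### B. Indistinguishable Failure Clocks

Suppose that the controllable events have independent exponential clocks of rate $1$. Suppose also that there is one uncontrollable event $err$, whose clock is independent of them and has law $\nu$. If $r$ controllable events are enabled, then $err$ occurs with probability
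$$\psi_\nu(r)=\int\exp(-rt)\,d\nu(t).$$
Otherwise, the event is uniform among the $r$ enabled ones.

**Lemma 2.** Let $\beta\in(0,1/2)$ and $t_0,\dots,t_n\in(0,\bar t\,]$. In each of the following cases, there are probability laws $\nu,\nu_0,\dots,\nu_n$ on $[0,\infty)$ such that $\nu_i(\{t_i\})\ge1-\beta$ and $|\psi_{\nu_i}(r)-\psi_\nu(r)|\le\Delta$ for all $i$ and all $r\in\{0,\dots,k\}$.

1. $4k^2(n+1)\bar t\le\beta$ and $\Delta=0$.
2. $16dk(n+1)\bar t\le\beta$ for an integer $d\ge1$, and $\Delta=2\exp(-d)$.

*Proof:* In case 1), let $I=[0,\ln2]$, and let $\mathcal P$ be the space of polynomials of degree at most $k$ in $\exp(-t)$. In case 2), let $I=[0,d/(8k)]$, and let $\mathcal P$ be the space of polynomials of degree at most $d$ in $t$. In both cases, every $t_i$ lies in $I$.

By Proposition 1, each $f\in\mathcal P$ satisfies $\max_I|f'|\le4k^2\max_I|f|$ in case 1), and $\max_I|f'|\le16dk\max_I|f|$ in case 2). Thus
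$$|f(0)-f(t_i)|\le\frac{\beta}{n+1}\max_I|f|.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma_i$ on $I$ with $|\sigma_i|(I)\le\beta/(n+1)$ and $\int f\,d\sigma_i=f(0)-f(t_i)$ for all $f\in\mathcal P$. Taking $f=1$ gives $\sigma_i(I)=0$.

Add mass at $0$ to $\sum_i|\sigma_i|$ to obtain a measure $\omega$ of total mass $\beta$. Define
$$\nu_i=(1-\beta)(\delta_{t_i}+\sigma_i)+\omega,\qquad\nu=(1-\beta)\delta_0+\omega.$$
Since $(1-\beta)\sigma_i+\omega\ge0$, these are probability laws on $I$, and $\nu_i(\{t_i\})\ge1-\beta$. They give the same integral to every $f\in\mathcal P$. This proves case 1).

In case 2), the Taylor polynomial of $\exp(-rt)$ of degree $d-1$ has error at most $(d/8)^d/d!\le(\mathrm e/8)^d\le\exp(-d)$ on $I$. The claim follows. ∎

### C. Regret of $k$-Directed Learners

**Theorem 1.** For all $\alpha,\varepsilon\in(0,1)$, there is $c>0$ with the following property. Let $N\ge1$, and suppose that
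$$k\le c\sqrt m\qquad\text{or}\qquad\ln(2N)\le c\,m/k.\tag{1}$$
Then there are one-step SDESs $D_0,\dots,D_n$ with $m$ controllable events and independent clocks, and a probability vector $(\pi_i)$, such that the following statements hold. The systems differ only in the clock of their single uncontrollable event.

1. $\sum_i\pi_i\,\mathrm{opt}(D_i)\ge\alpha(1+\ln(1/\alpha))-\varepsilon$, and $\mathrm{opt}(D_n)\ge1-\varepsilon$.
2. Every $k$-directed learner with $N$ trials satisfies $\sum_i\pi_i\,\mathbb E[Pr^{D_i}_{SV}(\varphi)]\le\alpha+\varepsilon$.
3. Every supervisor that uses a $k$-directed pattern at $s^I$ satisfies $\varphi$ with probability at most $\varepsilon$ on every $D_i$.

In particular, for $\alpha=1/\mathrm e$, every such learner has regret at least $1/\mathrm e-2\varepsilon$ on some $D_i$.

*Proof:* Choose $n$ such that $n(1-\alpha^{1/n})\ge\ln(1/\alpha)-\varepsilon/2$, and let $\beta=\varepsilon^2/16$. For $0\le i\le n$, put
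$$\theta_i=\alpha^{1-i/n},\qquad m_i=\lceil\beta^{2i}m\rceil,\qquad t_i=\frac1{\beta^{2i+1}m},$$
and let $m_{n+1}=0$. The events $j$ with $m_{i+1}<j\le m_i$ have value $\theta_i$, and $err$ has value $0$. Define $\pi$ by $\sum_{l\ge i}\pi_l=\alpha/\theta_i$.

Either condition in (1) implies $m/k\ge(\ln2)/c$. For small $c$, we therefore have $\beta^{2n}m\ge1$ and
$$m_it_i\ge1/\beta,\qquad m_{i+1}t_i\le2\beta,\qquad kt_n\le\beta.\tag{2}$$

We apply Lemma 2 with $\bar t=t_n$. If $k\le c\sqrt m$ and $c$ is small, case 1) applies. Otherwise, we use case 2) with $d=\lfloor c_1m/k\rfloor$, where $c_1=\beta^{2n+2}/(16(n+1))$. Then $N\Delta\le\exp(1-(c_1-c)m/k)$. In both cases, $N\Delta\le\beta$ for small $c$. Let $D_i$ have the clocks of Section IV-B, with the law $\nu_i$ for $err$.

A pattern with $r\ge1$ controllable events of average value $\bar\theta$ satisfies $\varphi$ on $D_i$ with probability $\bar\theta(1-\psi_{\nu_i}(r))$. Moreover,
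$$(1-\beta)(1-\exp(-rt_i))\le1-\psi_{\nu_i}(r)\le\beta+rt_i.\tag{3}$$
For $r=0$, the satisfaction probability is $0$. Statement 3) follows from (2) and (3).

We now prove 1). By (2) and (3), enabling the events $1,\dots,m_i$ gives $\mathrm{opt}(D_i)\ge\theta_i-2\beta$. We have $\theta_n=1$ and
$$\sum_i\pi_i\theta_i=\alpha+\sum_{i=1}^n(\theta_i-\theta_{i-1})\frac{\alpha}{\theta_i}=\alpha+\alpha n(1-\alpha^{1/n}).$$
So 1) holds by the choice of $n$.

Next, we prove 2). We first show that every fixed pattern has $\pi$-average satisfaction probability at most $\alpha+2\sqrt\beta$. Let the pattern contain $r$ controllable events. For each $i$ with $rt_i\le\sqrt\beta$, its probability on $D_i$ is at most $2\sqrt\beta$ by (3). If this covers all $i$, we are done.

Otherwise, let $l$ be the least index with $rt_l>\sqrt\beta$. By (2), the fraction of enabled controllable events whose value exceeds $\theta_l$ is at most $m_{l+1}/r\le2\sqrt\beta$. Hence $\bar\theta\le\theta_l+2\sqrt\beta$, and the average is at most
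$$\theta_l\sum_{i\ge l}\pi_i+2\sqrt\beta=\alpha+2\sqrt\beta.$$

Finally, run the learner with the reference law $\nu$ for $err$. The output of this run does not depend on $i$. In each trial, the law of the observation is within total variation distance $\Delta$ of its law on $D_i$. So this run and the run on $D_i$ can be coupled to give the same output with probability at least $1-N\Delta\ge1-\beta$. The average in 2) is therefore at most $\alpha+2\sqrt\beta+\beta\le\alpha+\varepsilon$. ∎

**Remark 1.** The state $s^I$ is outside the winning region, so the supervisor of [1] uses a directed pattern there. On $D_n$, it succeeds with probability at most $\varepsilon$, while the optimum is at least $1-\varepsilon$. This is consistent with [1, Theorem 4], whose benchmark is the best directed controller. Statement 2) shows that no other use of the same trials yields near-optimal supervisors on all the $D_i$. The $D_i$ share their values, so Proposition 2 shows that the constant $1/\mathrm e$ is sharp for them.

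## V. Reduction to the Estimation of a Set Function

For $T,x\subseteq[m]$, let $\chi_T(x)=1$ if $x\cap T=\emptyset$, and $\chi_T(x)=0$ otherwise. Let $\mu$ be an unknown nonnegative measure of total mass at most $1$ on the subsets of $[m]$. We write
$$\langle A\rangle=\sum_xA(x)\mu(x),\qquad g(T)=\langle\chi_T\rangle.$$
A *query* to $T$ returns an independent bit with mean $g(T)$. Its *size* is $|T|$.

**Definition 4 (Chained measure).** The measure $\mu$ is *chained* if $\mu=\int\mu_t\,d\lambda(t)$ for a measure $\lambda$ on $[0,\infty)$, where $\mu_t$ includes each $j\in[m]$ independently with probability $F_j(t)$, and every $F_j$ is nondecreasing.

**Lemma 3.** Let $\eta=\varepsilon/(32|S|^2|E|H)$. Suppose that, for every $\mu$, a procedure makes at most $N_0$ queries of size at most $\kappa$ and, with probability at least $1-\eta$, estimates all values of $g$ within $8\eta$. Then a $\min\{\kappa+1,m\}$-directed learner with $|S|^2|E|N_0$ trials has regret at most $\varepsilon$ on all SDESs with competing clocks and horizon $H$. For independent clocks, the procedure need only work for chained measures.

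*Proof:* Fix a nonterminal state $s$, an event $e\in E(s)$, and a state $s'$. Let $X$ be the set of events $j\in E(s)\cap E_c$ with $\tau_j<\tau_e$. Define
$$\mu(x)=P_T(s'|s,e)\Pr(X=x\text{ and no uncontrollable event precedes }e).$$
For independent clocks, conditioning on $\tau_e=t$ shows that $\mu$ is chained. Here $F_j(t)=\Pr(\tau_j<t)$ for $j\in E(s)\setminus\{e\}$, and $F_j=0$ for the other $j$.

For every pattern $\xi\ni e$, we have
$$P_E(e|s,\xi)P_T(s'|s,e)=g(\xi\cap E_c).$$
To query $T$, we apply the pattern $E(s)\cap(E_{uc}\cup T\cup\{e\})$ and report whether the outcome is $(e,s')$.

Run the procedure for all triples $(s,e,s')$. All runs succeed with probability at least $1-\varepsilon/2$. For each $(s,\xi)$, replace the vector of estimates by a nearest probability vector in the $\ell_1$ norm. If all runs succeed, this vector is within total variation distance $8|S||E|\eta\le\varepsilon/(4H)$ of the true law of $(e,s')$.

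Keep the terminal states absorbing in the estimated model. Under any supervisor, couple this model with $D$ step by step. The expected number of steps of $D$ before termination is at most $H$, so the state sequences differ with probability at most $\varepsilon/4$. An optimal supervisor for the estimated model therefore loses at most $\varepsilon/2$ on $D$. ∎

From now on, $\eta$ has this value and $\ell=\ln(2/\eta)$. Both $\ell$ and $\ln(2m)$ are $O(\Lambda)$.

Every function $A$ of $x$ has a unique expansion $\sum_Tc_T\chi_T$. Its *degree* is the largest $|T|$ with $c_T\ne0$, and its *weight* is $\mathrm{wt}(A)=\sum_T|c_T|$. Since $\chi_T\chi_{T'}=\chi_{T\cup T'}$, the degree is subadditive and the weight is submultiplicative under products. The function $|x\cap T|$ has degree at most $1$ and weight at most $2m$. The function
$$y_T(x)=1-\frac{|x\cap T|}m=\frac1m\Big(m-|T|+\sum_{j\in T}\chi_{\{j\}}(x)\Big)$$
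has degree at most $1$ and weight $1$.

**Lemma 4.** For $\zeta,\delta\in(0,1)$, one can estimate $\langle A\rangle$ within $\zeta$, with probability at least $1-\delta$, by $\lceil2\,\mathrm{wt}(A)^2\zeta^{-2}\ln(2/\delta)\rceil$ queries of size at most $\deg A$.

*Proof:* Draw $T$ with probability $|c_T|/\mathrm{wt}(A)$, query it, and multiply the answer by $\mathrm{sgn}(c_T)\,\mathrm{wt}(A)$. The result has mean $\langle A\rangle$. Apply Hoeffding's inequality to independent repetitions. ∎

The next lemma lowers the degree at the cost of a larger weight.

**Lemma 5.** Let $\zeta\in(0,1/2)$, $\ell'=\ln(2/\zeta)$, and $3\sqrt m\,\ell'\le\kappa\le m$. Every function of weight at most $1$ is pointwise within $\zeta$ of a function of degree at most $\kappa$ and weight $\exp(O(\ell'^2m/\kappa))$.

*Proof:* By linearity, it suffices to treat $\chi_T$. Put
$$b=\lfloor\kappa^2/(9m\ell'^2)\rfloor,\qquad R=2m/b,\qquad d=\lceil\sqrt R\,\ell'\rceil.$$
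Then $1\le b\le m$, $bd\le2\sqrt{2mb}\,\ell'\le\kappa$, and $d\le12\ell'^2m/\kappa$.

The function $A=R(1-y_T^b)$ vanishes if $x\cap T=\emptyset$. Otherwise it lies in $[1,R]$, because $(1-1/m)^b\le1-b/(2m)$. Its weight is at most $2R$. By Lemma 1, $Q_{R,d}(A)$ is within $\zeta$ of $\chi_T$, and it has degree at most $bd$ and weight at most $23^d$. ∎

Lemmas 4 and 5 let us evaluate any one pattern. It remains to handle all $2^m$ patterns with far fewer evaluations.

## VI. Learning under Independent Clocks

In this section, $d$ is the least even integer with $d\ge6\cdot10^6\ell^2$, and $R=10^6d$. Thus $d\ge\sqrt{6R}\,\ell$, and Lemma 1 applies to $Q_{6R,d}$.

### A. Prediction from a Reference Set

For a target set $Z$ and a reference set $T$, write $a=|x\cap Z|$ and $u=|x\cap T|$. Define the following functions of $x$:
$$\rho_T=\frac R{u+R},\qquad z=\frac{a-u}{u+R},\qquad A_{Z,T}=Q_{6R,d}(4a\rho_T),\qquad B_{Z,T}=(16z)^d.$$
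The function $A_{Z,T}$ predicts $\chi_Z$, and $B_{Z,T}\ge0$ bounds the error.

**Lemma 6.** The following statements hold for all $Z,T\subseteq[m]$.

1. $|\chi_Z-A_{Z,T}|\le\eta+B_{Z,T}$ pointwise.
2. The functions $\chi_J\rho_T^i$ with $|J|\le d$ and $0\le i\le d$ have weight at most $1$. Both $A_{Z,T}$ and $B_{Z,T}$ are linear combinations of them, with known coefficients whose absolute values sum to at most $(8m)^d$.

*Proof:* We first prove 1). If $a=0$, then $\chi_Z=A_{Z,T}=1$. Let $a\ge1$, so that $\chi_Z=0$. Note that $a+R=(1+z)(u+R)$.

If $|z|\le1/2$, then
$$\frac1{4R}\le\frac a{2(a+R)}\le\frac a{u+R}\le\frac32.$$
So $4a\rho_T\in[1,6R]$, and $|A_{Z,T}|\le\eta$. If $|z|>1/2$, then $4a\rho_T\le4R(1+|z|)\le12R|z|$. By 2) of Lemma 1, we obtain $|A_{Z,T}|\le(16|z|)^d$.

Next, we prove 2). For $y\in[0,1]$, the function $y^u=\prod_{j\in T}(y+(1-y)\chi_{\{j\}})$ has weight $1$. Hence $\rho_T=\int_0^1Ry^{R-1}y^u\,dy$ has weight at most $1$. Now expand the powers of $a$ and $a-u$ in
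$$A_{Z,T}=\sum_iq_i(4a)^i\rho_T^i,\qquad B_{Z,T}=\big(16(a-u)/R\big)^d\rho_T^d.$$
The coefficient sums are at most $(7+64m/(6R))^d$, by 3) of Lemma 1, and $(64m/R)^d$, respectively. Both are at most $(8m)^d$. ∎

Thus one collection of measurements for $T$ gives a prediction and an error bound for every $Z$. We now show that few reference sets are needed.

**Lemma 7.** There is a number $\Gamma=\exp(O(\ln^2(2m)))$, depending only on $m$, with the following property. For every chained $\mu$, the subsets of $[m]$ can be divided into at most $\Gamma$ classes such that $\langle B_{Z,T}\rangle\le\eta$ whenever $Z$ and $T$ belong to the same class.

*Proof:* Put $F_Z(t)=\sum_{j\in Z}F_j(t)$ and $\delta=1/200$. Divide $[0,\infty)$ into at most $m+1$ intervals according to $\lfloor F_{[m]}(t)\rfloor$. Since all $F_j$ are nondecreasing, each $F_Z$ varies by at most $1$ on each interval. Choose points $t_1<t_2<\cdots$, one in each interval. We classify $Z$ by the sequence
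$$\big\lfloor\log_{1+\delta}(1+F_Z(t_i))\big\rfloor,\qquad i=1,2,\dots$$
This sequence is nondecreasing and takes values in $\{0,\dots,h\}$, where $h=\lfloor\log_{1+\delta}(1+m)\rfloor$. It is determined by how many terms are at least $1,2,\dots,h$. So there are at most $\Gamma=(m+2)^h$ classes.

Let $Z$ and $T$ be in the same class. Fix $t$, and draw $x$ from $\mu_t$. The means $\bar a=F_Z(t)$ and $\bar u=F_T(t)$ satisfy
$$|\bar a-\bar u|\le\delta(2+\bar u)+2\le\delta(\bar u+R).\tag{4}$$
Put $q=2d$ and $V=3(\bar u+R)$. We write $\|\cdot\|_q$ for the $L^q(\mu_t)$ norm.

The variable $Y=(a-u)-(\bar a-\bar u)$ is a sum of independent centered variables bounded by $1$. Its variance is at most $\bar a+\bar u\le V$. Hence $\mathbb E\exp(sY)\le\exp(s^2V)$ for $|s|\le1$. Take $s=\sqrt{q/V}\le1$, and use $|Y|^q\le(q/(\mathrm es))^q\exp(s|Y|)$. This gives $\mathbb E|Y|^q\le2(qV)^{q/2}$. Together with (4), we obtain
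$$\Big\|\frac{a-u}{\bar u+R}\Big\|_q\le\delta+2\sqrt{6d/R}\le\frac1{100}.$$

By the Chernoff bound, $\Pr(u\le\bar u/2)\le\exp(-\bar u/8)$. Since $R\ge8q$,
$$\mathbb E\Big(\frac{\bar u+R}{u+R}\Big)^q\le2^q+\exp(-\bar u/8)(1+\bar u/R)^q\le2^q+1\le3^q.$$
The Cauchy–Schwarz inequality now gives $\|z\|_d\le3/100$. Hence $\mathbb EB_{Z,T}\le2^{-d}\le\eta$. We integrate over $t$, noting that $\lambda$ has mass at most $1$. ∎

### B. The Learner

Let $\zeta=\eta/(2(8m)^d)$. The following procedure does not need to know the classes.

**Algorithm 1 (Reference sets).** Initially, every subset of $[m]$ is uncovered. Repeat the following steps while an uncovered set exists, but at most $\Gamma$ times.

1. Choose an uncovered set $T$.
2. Estimate $\langle\chi_J\rho_T^i\rangle$ within $2\zeta$ for all $|J|\le d$ and $0\le i\le d$.
3. For every uncovered $Z$, use 2) of Lemma 6 to form estimates $\hat A$ and $\hat B$ of $\langle A_{Z,T}\rangle$ and $\langle B_{Z,T}\rangle$. If $\hat B\le2\eta$, declare $Z$ covered and set $\hat g(Z)=\hat A$.

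**Theorem 2.** There is an absolute constant $C$ with the following property. If $C\sqrt m\,\Lambda^3\le k\le m$, a $k$-directed learner with
$$\exp\big(O(\Lambda^6m/k)\big)$$
trials has regret at most $\varepsilon$ on all SDESs with independent clocks and horizon $H$. For $k=m$, $\exp(O(\Lambda^3))$ trials suffice, with no lower bound on $m$.

*Proof:* Suppose that all estimates in Step 2 are accurate. Then $\hat A$ and $\hat B$ have errors of at most $\eta$. If $Z$ is covered through $T$, then $\langle B_{Z,T}\rangle\le3\eta$. By 1) of Lemma 6, $|\hat g(Z)-g(Z)|\le5\eta$.

By Lemma 7, an iteration that chooses $T$ leaves the whole class of $T$ covered. So all sets are covered after at most $\Gamma$ iterations.

There are at most $\Gamma(d+1)(m+1)^d=\exp(O(\Lambda^3))$ estimates, and $\ln(2/\zeta)=O(\Lambda^3)$. We divide the failure probability $\eta$ equally among the estimates.

For $k=m$, we apply Lemma 4 directly, since every estimated function has weight at most $1$. For $k<m$, we first replace the function by its approximation from Lemma 5, with $\kappa=k-1$. This adds an error of at most $\zeta$, and the new weight is $\exp(O(\Lambda^6m/k))$. Lemma 3 completes the proof. ∎

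## VII. Learning under Correlated Clocks

The proof of Lemma 7 uses independence. For a general $\mu$, we instead enclose each target between two sets $T\subseteq Z\subseteq U$, chosen so that almost every $x$ that avoids $T$ has few elements in $U$.

### A. A Filter Made of Small Queries

Fix an integer $b\in[m]$. In this section, $R=4m/b$, $d=\lceil\sqrt R\,\ell\rceil$, and $Q=Q_{R,d}$. For $U\subseteq[m]$, let $p=y_U^b$ and
$$w_U=\sum_{i=2d}^{4d}\binom{4d}ip^i(1-p)^{4d-i}.$$
This is a binomial tail probability. It lies in $[0,1]$ and is nonincreasing in $|x\cap U|$. Its degree is at most $4bd$, and its weight is at most $3^{4d}$.

**Lemma 8.** The following statements hold for every $x$.

1. If $|x\cap U|\le R/16$, then $1-w_U\le\eta$.
2. If $T\subseteq Z\subseteq U$, then
$$\big|\chi_Z-\chi_Tw_UQ(|x\cap Z|)\big|\le\eta+\chi_T(1-w_U).$$

*Proof:* Write $u=|x\cap U|$ and $a=|x\cap Z|$. In 1), we have $p\ge1-bu/m\ge3/4$. Hoeffding's inequality gives $1-w_U\le\exp(-d/2)\le\eta$.

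We now prove 2). If $a=0$, then $\chi_T=1$ and the left side equals $1-w_U$. If $1\le a\le R$, it is at most $\eta$ by Lemma 1. If $a>R$, then $u\ge a>R$, and
$$w_U\le2^{4d}p^{2d}\le\exp(4d-8du/R)\le\exp(-4da/R).$$
Moreover, $|Q(a)|\le(8a/R)^d\le\exp(3da/R)$. The product is at most $\exp(-d)\le\eta$. ∎

### B. The Learner

For a pair $(T,U)$, define
$$M(T,U)=\langle\chi_T(1-w_U)\rangle,\qquad M_j(T,U)=\langle\chi_T(1-w_U)(1-\chi_{\{j\}})\rangle.$$
By Lemma 8, we want pairs for which $M$ is small. Put $\vartheta=1/(64b)$ and $h=\lceil\ell/\vartheta\rceil$.

**Algorithm 2 (Branching).** Build a tree of pairs $(T,U)$ with root $(\emptyset,[m])$. Process each node as follows.

1. Estimate $M$ and all $M_j$, $j\in U$, within $\vartheta\eta$. If $\hat M\le5\eta$ or the depth is $h$, the node is a leaf.
2. Otherwise, call $j\in U$ *heavy* if $\hat M_j\ge2\vartheta\hat M$. Create the child $(T\cup\{j\},U)$ for each heavy $j$. Create one more child $(T,U')$, where $U'$ consists of the elements of $U$ that are not heavy.
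3. At a leaf, estimate $\langle\chi_Tw_U\chi_J\rangle$ within $\eta/(11m)^d$ for all $|J|\le d$.

**Lemma 9.** If all estimates in Algorithm 2 are accurate, they determine every value $g(Z)$ within $8\eta$.

*Proof:* At an inner node, we have $M\ge4\eta$, so the errors in Step 1 are at most $\vartheta M/4$. Hence a heavy $j$ satisfies $M_j\ge\vartheta M$, and every $j\in U'$ satisfies $M_j\le4\vartheta M$. For a heavy $j$,
$$M(T\cup\{j\},U)=M-M_j\le(1-\vartheta)M.$$

For the remaining child, split the sets $x$ according to whether $|x\cap U'|\le R/16$. On the first part, we use 1) of Lemma 8. On the second, we use $1-w_{U'}\le(1-w_U)\cdot16|x\cap U'|/R$. This gives
$$M(T,U')\le\eta+\frac{16}R\sum_{j\in U'}M_j\le\eta+\frac M4\le\frac M2.$$
Thus $M$ shrinks by a factor of at least $1-\vartheta$ along every edge. So $M\le\eta$ at depth $h$, and every leaf has $M\le6\eta$.

Given $Z$, descend from the root. If $Z$ contains a heavy $j$, move to the child for $j$. Otherwise, move to $(T,U')$. Each move preserves $T\subseteq Z\subseteq U$. At the leaf, 2) of Lemma 8 shows that $\langle\chi_Tw_UQ(|x\cap Z|)\rangle$ is within $7\eta$ of $g(Z)$.

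The function $Q(|x\cap Z|)$ has degree at most $d$ and weight at most $(7+16m/R)^d\le(11m)^d$. So the estimates of Step 3 give this quantity within $\eta$. ∎

**Theorem 3.** There is an absolute constant $C$ with the following property. If $C\sqrt m\,\Lambda\le k\le m$, a $k$-directed learner with
$$\exp\big(O(\Lambda^3m/k+\Lambda^2m^{1/3})\big)$$
trials has regret at most $\varepsilon$ on all SDESs with competing clocks and horizon $H$. For $k=m$, $\exp(O(\Lambda^2m^{1/3}))$ trials suffice, with no lower bound on $m$.

*Proof:* We have $h\le65b\ell$ and $d\le4\sqrt{m/b}\,\ell$. Every function estimated in Algorithm 2 has weight at most $4\cdot3^{4d}$ and degree at most
$$h+4bd+d\le85\sqrt{mb}\,\ell.$$
The tree has at most $(m+2)^h$ nodes, each with at most $2(m+1)^d$ estimates. Divide the failure probability $\eta$ equally among them. By Lemma 4, the total number of queries is
$$\exp\big(O((h+d)\ln(2m))\big)=\exp\big(O((b+\sqrt{m/b})\Lambda^2)\big).$$

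For $k=m$, take $b=\lfloor m^{1/3}\rfloor$. For $k<m$, take
$$b=\min\Big\{\lfloor m^{1/3}\rfloor,\ \Big\lfloor\frac{(k-1)^2}{85^2\ell^2m}\Big\rfloor\Big\}.$$
For large $C$, we have $b\ge1$. Every query then has size at most $k-1$, and $\sqrt{m/b}=O(m^{1/3}+\Lambda m/k)$. Lemmas 9 and 3 complete the proof. ∎

**Remark 2.** The horizon is used only in the last step of Lemma 3. The estimates of the event probabilities do not depend on it. In particular, for every random utility model on $m$ items, $\exp(O(m^{1/3}\ln^2(2m/\varepsilon)))$ observed choices from adaptively selected sets suffice to estimate the choice distributions of all sets within $\varepsilon$ in total variation, with probability at least $1-\varepsilon$.

**Corollary 1.** Fix $\varepsilon\in(0,1/\mathrm e)$, $a\in(0,1)$, and $c\ge2$, and let $k=\lceil m^a\rceil$. Consider SDESs with competing clocks, $m$ controllable events, and horizon $H$, where $|S|,|E|,H\le m^c$. Let $N^*$ be the worst-case number of trials that a $k$-directed learner needs for regret at most $\varepsilon$. As $m\to\infty$, the following statements hold.

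1. If $a<1/2$, then $N^*=\infty$ for large $m$, even for independent clocks.
2. If $1/2<a<1$, then $N^*=\exp(m^{1-a+o(1)})$ for independent clocks.
3. If $1/2<a\le2/3$, then $N^*=\exp(m^{1-a+o(1)})$ for arbitrary clocks.

*Proof:* The lower bounds follow from Theorem 1 with $\alpha=1/\mathrm e$ and a sufficiently small error parameter. The upper bounds follow from Theorems 2 and 3, since $\Lambda=O(\ln m)$ for fixed $\varepsilon$ and $c$. ∎

## VIII. Example

We illustrate the lower bound for $k=1$. Consider a one-step SDES with $20$ controllable events whose clocks are independent and exponential of rate $1$. One of them has value $1$, the others have value $1/4$, and $err$ has value $0$. In system A, the clock of $err$ equals $\ln(10/9)$. In system B, it equals $0$ with probability $0.8$ and $\ln2$ with probability $0.2$. Then
$$\psi_A(r)=0.9^r,\qquad\psi_B(r)=0.8+0.2\cdot2^{-r}.$$
These functions agree at $r=0$ and $r=1$, so directed trials have the same law in both systems.

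The best pattern with $r$ controllable events has satisfaction probability $(1-\psi(r))(r+3)/(4r)$. Table I lists some of its values.

**Table I.** Satisfaction probabilities, rounded to three decimals.

| $r$ | 1 | 2 | 5 | 20 |
|---|---|---|---|---|
| System A | 0.100 | 0.119 | 0.164 | 0.253 |
| System B | 0.100 | 0.094 | 0.078 | 0.057 |

Enabling all events more than doubles the satisfaction probability in A and nearly halves it in B. No number of directed trials reveals which of the two will happen.

## IX. Conclusion

We studied how many events a learner must enable at once to find a near-optimal supervisor for an SDES with competing clocks. With $k=o(\sqrt m)$, trials do not improve the worst-case regret $1/\mathrm e$ on one-step systems with known values, up to $o(1)$. Suppose instead that $k$ exceeds $\sqrt m$ by a polylogarithmic factor, that the horizon is bounded, and that trials can start anywhere. For a fixed regret below $1/\mathrm e$, the logarithm of the required number of trials is then $m/k$ up to polylogarithmic factors. This holds for independent clocks, and also for correlated clocks when $k\le m^{2/3}$.

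Three questions remain open. For correlated clocks and $k>m^{2/3}$, our bounds do not match. For independent clocks and $k=m$, we do not know whether polynomially many trials suffice. Finally, Algorithm 1 searches over all subsets of events, and a computationally efficient learner would require further ideas.
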